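\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\error}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\title{Asymptotically Optimal Deterministic Facility Location on a Line
with Private Doubly-Peaked Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deterministic Facility Location with Doubly-Peaked Costs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A facility is to be built for $n$ agents whose locations are public. Each agent
privately knows how far away she would like it to be, a distance in $[0,B]$, and
her cost is the amount by which the actual distance misses this target. Cole and
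Jangir, who proposed the model, proved that on a line the least additive error in
social cost achievable by a deterministic strategy-proof mechanism lies between
$nB/24$ and $nB$.

We show that it is $nB/2-O(B)$. The upper bound of $nB/2$ comes from a rule that
never reads the reports. Thus, for deterministic mechanisms on a line, the reports
are worth only $O(B)$ in the worst case. For randomized mechanisms we raise the
lower bound on a line from $nB/300$ to $nB/12$ (for $n$ divisible by 5), and we
improve the lower bounds in the plane. We also obtain errors of $nB$
deterministically, and $nB/2$ with randomization, for any number of facilities in
any finite-dimensional normed space.
\keywords{Facility Location \and Mechanism Design without Money \and
Doubly-Peaked Preferences \and Additive Approximation.}
\end{abstract}

\section{Introduction}

Since the work of Procaccia and Tennenholtz~\cite{PT}, facility location has been
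a standard test of what truthful mechanisms can do without payments. In its basic
form, agents on a line report where they are, and each wants the facility nearby.
The median report minimizes the total distance and gives no one a reason to
lie~\cite{Moulin}.

Residents may, however, want a school within walking distance without wanting it
next door. Filos-Ratsikas et al.~\cite{FLZZ} modeled this by giving every agent two
ideal points, at a common known distance on either side of her private location.
Cole and Jangir~\cite{CJ} reversed the information structure. In their model the
planner knows where everyone lives, and each agent's preferred distance, which is
at most $B$, is private. They proved that truthfulness then costs $\Theta(nB)$ in
total welfare. Their upper and lower bounds on the line differ by a factor of 24
for deterministic mechanisms, and 300 for randomized ones.

The constant matters here, because an error of $O(nB)$ can be had without asking
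the agents anything. Only the constant can tell us whether asking improves the
worst case. We determine it for deterministic mechanisms on the line.

\subsection{Our Results}

All errors are additive and refer to the sum of the agents' costs.

\begin{itemize}
\item In 1D, every deterministic strategy-proof mechanism for one facility has
error at least $nB/2-cB$, where $c$ is an absolute constant that we do not compute
(Theorem~\ref{thm:det}). The bound in~\cite{CJ} is $nB/24$. This is our main result.

\item In 1D, the \emph{Midrange} algorithm, which optimizes as though every
preferred distance were $B/2$, has error at most $nB/2$
(Theorem~\ref{thm:midrange}). This halves the guarantee proved in~\cite{CJ} for
Median and Median-Plus, and it matches the lower bound up to $O(B)$.

\item In 1D, every truthful-in-expectation mechanism has error at least $nB/12$
when $5\mid n$ (Theorem~\ref{thm:rand}). In 2D, when $3\mid n$, we obtain $nB/21$
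for $L_1$ and $nB/27$ for $L_2$ distances (Theorem~\ref{thm:2d}). The bounds stated
in~\cite{CJ} are $nB/300$, $nB/500$ and $nB/630{,}500$, respectively. We do not
claim that our randomized bounds are tight.

\item For any number of facilities in any finite-dimensional normed space, the
locations alone suffice for error $nB$ deterministically, and $nB/2$ with
randomization (Theorem~\ref{thm:general}). We make no claim about running time
here. The bound in~\cite{CJ} is $2nB$, both for one facility in 2D and for several
facilities in 1D.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{CJ}, and we know of no later improvement to its bounds.
Its lower bounds compare two instances that differ in the report of one co-located
group, using the partial group strategy-proofness of Lu et al.~\cite{LSWZ}. Our
randomized lower bounds follow the same plan with new instances. Our deterministic
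lower bound works differently, and depends on no two agents sharing a location.
Additive error for the classical problem was studied by Golomb and
Tzamos~\cite{GT}.

Several ingredients of the deterministic bound are familiar in social choice. The
way an outcome can jump over a symmetric single-peaked agent
(Lemma~\ref{lem:one}) is in the spirit of Border and Jordan~\cite{BJ} and of
Mass\'o and Moreno de Barreda~\cite{MM}. Moving reports toward the outcome is the
monotonicity argument of Muller and Satterthwaite~\cite{MS}, and arguing through
pivotal agents is due to Barber\`a~\cite{Barbera}. Our main obstacle is bossiness
in the sense of Satterthwaite and Sonnenschein~\cite{SS}: an agent may reflect the
facility about her own location at no cost to herself.

Public locations with private preferences also appear in the work of Alcalde-Unzu
and Vorsatz~\cite{AV}, where an agent's location is either her peak or her dip.
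Gruszecki and Anshelevich~\cite{GA} consider agents who privately care about either
their maximum or their average distance to several facilities. Like Midrange, one
of their mechanisms optimizes for an assumed common type. See~\cite{Survey} for a
survey of other variants.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hard} proves the two
lower bounds in 1D, and Section~\ref{sec:midrange} analyzes Midrange. The appendix
treats higher dimensions and multiple facilities.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} $\inst$ gives each of $n$ agents a public location $x_k$ and a
private preferred distance $b_k\in[0,B]$, which we call her \emph{type}. For a
facility at $y$, let
\[
d_k(y)=\|y-x_k\|,\qquad \cost_k(y)=|d_k(y)-b_k|,\qquad
\SC(y,\inst)=\sum_k\cost_k(y),
\]
and let $\OPT(\inst)=\min_y\SC(y,\inst)$. A mechanism $f$ maps each instance to a
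point or, if it is randomized, to a distribution over points. A deterministic
mechanism is \emph{strategy-proof} if no agent can lower her cost by reporting
another type in $[0,B]$. A randomized one is \emph{truthful-in-expectation} if no
agent can lower her expected cost in this way. The \emph{error} of $f$ on $n$
agents is
\[
\error_f=\sup_{\inst}\ \E_{y\sim f(\inst)}\big[\SC(y,\inst)-\OPT(\inst)\big].
\]
All proofs are scaled so that $B=1$.

\subsection{Consequences of Strategy-Proofness}

We use the following fact from~\cite[Lemma~1]{CJ}, which adapts~\cite{LSWZ}. It is
proved by changing the reports one at a time.

\begin{lemma}[\cite{CJ}]\label{lem:group}
Under a truthful-in-expectation mechanism, agents who share both a location and a
type cannot lower their expected cost by misreporting jointly.
\end{lemma}

Now fix locations on the line and a deterministic strategy-proof $f$. A
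\emph{profile} is a vector of types, and its \emph{outcome} is the point that $f$
selects. A \emph{move} changes the type of one agent. Let $y^k=2x_k-y$ denote the
reflection of $y$ about agent $k$.

\begin{lemma}\label{lem:one}
Suppose that types $s<s'$ of agent $k$ give outcomes $y$ and $y'$, the other types
being fixed. Then either $y'\in\{y,y^k\}$, or
\[
d_k(y)<d_k(y')\qquad\text{and}\qquad 2s\le d_k(y)+d_k(y')\le 2s'.
\]
\end{lemma}
\begin{proof}
Let $d=d_k(y)$ and $d'=d_k(y')$. Squaring the two incentive constraints gives
$(d'-d)(d+d'-2s)\ge0\ge(d'-d)(d+d'-2s')$. Subtracting shows that $d'\ge d$. If
$d'=d$ we have the first alternative, and if $d'>d$ we have the second. \qed
\end{proof}

A move, upward or downward, is \emph{idle} if it leaves the outcome unchanged. It
is a \emph{flip} if it changes $y$ to $y^k\ne y$, and a \emph{jump} otherwise. In a
jump between types $s<s'$, the larger distance exceeds $s$ and the smaller one is
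below $s'$. A move of $k$ is \emph{toward} $y$ if her new type lies between her old
type and $d_k(y)$. By Lemma~\ref{lem:one}, a move toward the current outcome is
never a jump.

When several agents each have a designated move from a profile with outcome $y$, we
write $y_j$ for the outcome after $j$ alone moves, and $y_{jk}$ for the outcome
after both $j$ and $k$ move.

\section{Hardness: Lower Bounds in 1D}\label{sec:hard}

\begin{theorem}\label{thm:det}
There is an absolute constant $c$ such that, for every $n$, every deterministic
strategy-proof mechanism for one facility in 1D has error at least $nB/2-cB$.
\end{theorem}

\begin{theorem}\label{thm:rand}
If $n$ is a multiple of 5, then every truthful-in-expectation mechanism for one
facility in 1D has error at least $nB/12$.
\end{theorem}

Most of this section is devoted to Theorem~\ref{thm:det}. Its proof uses a single
set of locations. Let
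\[
\eta=n^{-1},\qquad \lambda=n^{-2},\qquad \eps=n^{-4},\qquad \gamma=n^{-5}.
\]
Cluster $A$ has $\lfloor n/2\rfloor$ agents, at $-\gamma,-2\gamma,\dots$, and
cluster $C$ has $\lceil n/2\rceil$ agents, at $\half+\gamma,\half+2\gamma,\dots$.
So $A$ lies within $\eps$ of $0$, and $C$ lies within $\eps$ of $\half$. An outcome
$y$ is \emph{left} if $y\le\lambda$, \emph{right} if $y\ge\half-\lambda$, and
\emph{middle} otherwise. We never use which cluster is the larger one. Hence every
statement has a \emph{mirror image}, obtained by applying $y\mapsto\half-y$ and
exchanging $A$ and $C$.

Assume for a contradiction that $f$ is strategy-proof and $\error_f<n/2-c$, where
$c$ is large. Then $n>2c$, so $n$ is large too. We will examine profiles whose
types are all slightly above $\half$. Lemma~\ref{lem:middle} shows that their
outcomes are never middle. Lemma~\ref{lem:order} shows that the outcome cannot be
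right if $A$ has lower types than $C$, nor left in the opposite case. So the outcome
must jump from one side to the other. We then follow this jump from profile to
profile until it contradicts Lemma~\ref{lem:order}.

\paragraph{Conventions.}
Constants in $O(\cdot)$ do not depend on $n$, $f$ or $c$. \emph{Almost all} means
all but $O(1)$. \emph{Many} means at least a sufficiently large absolute constant.
A statement with ``almost all'' in its hypothesis holds for any fixed number of
exceptions, once $c$ is large enough. We apply such statements with an absolute
bound on the number of exceptions, and we choose $c$ last.

The following observation is our only use of the bound on $\error_f$.

\begin{observation}\label{obs:welfare}
No profile, with outcome $y$, has any of the following properties.
\begin{enumerate}
\item[(i)] $y\ge\half-2\lambda$, almost all types in $A$ are at most $\half+4\eta$,
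and almost all types in $C$ are at least $1-\eta$.
\item[(ii)] $y\ge\half-2\lambda$, almost all types in $A$ are at most $\eta$, and
almost all types in $C$ are at least $\half$.
\item[(iii)] $y$ is middle, almost all types in $A$ are at least $\half$, and almost
all types in $C$ are at least $1-\eta$.
\end{enumerate}
\end{observation}
\begin{proof}
The table gives a point $z$ and lower bounds, valid up to $O(\eta)$, on
$\cost_k(y)-\cost_k(z)$ for the non-exceptional agents.
\[
\begin{array}{c|c|c|c}
 & z & k\in A & k\in C\\ \hline
\text{(i)} & \ -1/2\ & \ y-1/2\ & \ 3/2-y\ \\
\text{(ii)} & 0 & y & 1-y\\
\text{(iii)} & -1/2 & 1/2-y & 1/2+y
\end{array}
\]
Form $n/2-O(1)$ disjoint pairs of non-exceptional agents, one from each cluster.
Each pair gains at least $1-O(\eta)$ when $y$ is replaced by $z$, and each unpaired
agent loses at most 2. Hence $\error_f\ge n/2-O(1)$, a contradiction. \qed
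\end{proof}

\subsection{Moves of Several Agents}

A move of $k$ is \emph{safe} if it is toward the current outcome $y$ and stops at
least $2\eps$ short of $d_k(y)$. For $j$ in the same cluster we have
$|d_k(y^j)-d_k(y)|\le2\eps$, so a safe move is also toward $y^j$.

\begin{lemma}\label{lem:safe}
Among safe moves made from one profile by distinct agents of one cluster, at most
one is not idle. Consequently, all but at most one of them can be carried out
together without changing the outcome.
\end{lemma}
\begin{proof}
Suppose that $j$ and $k$ both flip. The move of $k$ is toward $y^j$, and the move
of $j$ is toward $y^k$. So neither is a jump when it is made second, and
\begin{equation}\label{eq:square}
y_{jk}\in\{2x_j-y,\ y+2(x_k-x_j)\}\cap\{2x_k-y,\ y+2(x_j-x_k)\}.
\end{equation}
This intersection is empty, because $x_j$, $x_k$ and $y$ are distinct. For the
second claim, keep making an idle move while at least two moves remain. \qed
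\end{proof}

Each of the remaining arguments has its own scale $\sigma\le\gamma^2$, which may be
taken as small as we wish. A move is \emph{small} if it changes a type by
$O(\sigma)$, and $p\approx q$ means $p-q=O(\sigma)$. Agent $k$ is \emph{near} a
point $p$ if $|x_k-p|<\gamma/2$. At most one agent is near any given point, and
$x_k\approx p$ implies that $k$ is near $p$. The next observation is immediate from
Lemma~\ref{lem:one} and the definition of the cost.

\begin{observation}\label{obs:small}
If a small move of $k$ takes $y$ to $y'$, then $\cost_k(y)\approx\cost_k(y')$.
Whenever $\cost_k(y)\approx\cost_k(y')$, we have
\[
y\approx y',\quad\text{or}\quad x_k\approx(y+y')/2,\quad\text{or}\quad
d_k(y)+d_k(y')\approx2b_k,
\]
and $y'$ is within $O(\sigma)$ of one of four points determined by $y$, $x_k$ and
$b_k$.
\end{observation}

We show next that when many agents of a cluster can change the outcome, they
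change it in the same way.

\begin{lemma}\label{lem:common}
Consider a profile with outcome $y$, and a set $J$ of agents in one cluster with
$\cost_j(y)\ge\eta/4$ for all $j\in J$. Suppose that each has a small move that is
not idle, and that these moves are all upward or all downward. Then almost all of
them are jumps to one and the same point.
\end{lemma}
\begin{proof}
We treat upward moves. For downward moves, reverse the comparisons among types and
distances. Let $D$ denote distance from a fixed agent of the cluster, and write
$p\sim q$ for $p-q=O(\eps)$. An agent with $b_j<d_j(y)$ has a safe move, so by
Lemma~\ref{lem:safe} there is at most one such agent. We discard her.

\smallskip\noindent{\sc Jumps.}
Let $J_1$ be the set of agents who jump. In this part we use only that
$b_j\ge d_j(y)+\eta/5$. For $j\in J_1$ we have $D(y_j)\sim2b_j-D(y)$. Take distinct
$j,k\in J_1$ with $b_j\le b_k$. The move of $j$ is toward $y_k$, so
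$D(y_{jk})\sim D(y_k)$. If the move of $k$ from $y_j$ were a jump, we would have
$D(y_j)\sim2b_k-D(y_k)\sim D(y)$, which is false. Hence $D(y_j)\sim D(y_k)$, and so
$b_j\sim b_k$.

It follows that once any $j\in J_1$ has moved, the moves of all other agents of
$J_1$ are safe. By Lemma~\ref{lem:safe}, $y_{jk}\ne y_j$ for at most one $k$. If
$y_j\ne y_k$, then $y_{jk}$ differs from one of the two, so there are at most
$|J_1|$ unordered pairs with $y_j\ne y_k$. By averaging, some $j$ has $y_k=y_j$ for
all but at most two $k\in J_1$.

\smallskip\noindent{\sc Flips.}
Let $J_2$ be the set of agents who flip, and fix $k\in J_2$. Let $j$ be another
agent of $J_2$. Since~\eqref{eq:square} is impossible, one of the two moves is a
jump when it is made second. Thus $D(y_{jk})\ge D(y)+\eta/2-O(\eps)$. As
$D(y^k)\sim D(y)$, the move of $j$ from $y^k$ must be a jump. Now apply the first
part to the profile in which $k$ has moved. It gives a point $z$ with $y_{jk}=z$ for
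almost all $j\in J_2$. For these $j$, a small move of $k$ connects $y^j$ to $z$. The
points $y^j$ are at least $2\gamma$ apart, so by Observation~\ref{obs:small} there
are at most four of them. Hence $|J_2|=O(1)$. \qed
\end{proof}

\begin{lemma}\label{lem:cross}
Consider a profile with outcome $y$, and a set $J$ of many agents whose small moves
are jumps to the same point $y'$. Let $k\notin J$ have a small move. Then one of
the following holds.
\begin{enumerate}
\item[(a)] $\cost_k(y')\approx\cost_k(y)$.
\item[(b)] For some $j\in J$, the move of $j$ from $y_k$ to $y_{jk}$ is a jump, none
of $y,y',y_k,y_{jk}$ equals $x_j$, and the pairs $(y,y')$ and $(y_k,y_{jk})$ have
equally many points to the left of $x_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $y_{jk}=y_k$ for some $j$, then small moves of $k$ lead to $y_k$ from both $y$
and $y'$, which gives (a). Suppose there is no such $j$. Each $y_{jk}$ arises from
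$y'$ by a small move of $k$. So there is a point $z$ with $y_{jk}\approx z$ for at
least a quarter of the agents $j\in J$. From these, discard any agent near $y$,
$y'$, $y_k$, $z$ or $(y_k+z)/2$. For each remaining $j$, the move from $y_k$ is
neither idle nor a flip. Therefore
\[
|x_j-y_k|+|x_j-z|\approx2b_j\approx|x_j-y|+|x_j-y'|.
\]
The points $y,y',y_k,z$ cut the line into at most five intervals, and two remaining
agents lie in the same one. On that interval the two outer expressions are affine
in $x_j$. Each has slope $-2$, $0$ or $2$, according to whether its pair has 0, 1 or
2 points to the left. They agree up to $O(\sigma)$ at two locations at least
$\gamma$ apart, so their slopes are equal. This gives (b). \qed
\end{proof}

\subsection{Two Restrictions on the Outcome}

\begin{lemma}\label{lem:order}
Let $\half+\eta\le\beta_1<\beta_2\le\half+4\eta$. If almost all types in $A$ are at
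most $\beta_1$, and almost all types in $C$ are at least $\beta_2$, then the outcome
is not right. With $A$ and $C$ exchanged, the outcome is not left.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first claim. Suppose the outcome is right.
Choose $\sigma\le\gamma^2(\beta_2-\beta_1)$, and let $\delta=\sigma\lambda/(2n)$.
The exceptional agents will not move. The other agents of $A$ may take downward
steps of size $\sigma$, and the other agents of $C$ may take upward steps of size
$\delta$, with all types staying in $[0,1]$. Call a resulting profile
\emph{admissible} if its outcome is at least $\half-\lambda-2\delta N$, where $N$ is
the total number of steps taken in $A$. As $N\le n/\sigma$, this threshold lies in
$[\half-2\lambda,\half-\lambda]$.

The initial profile is admissible. Take an admissible profile with the most steps
in total. Let $y$ be its outcome and $r\le y$ its threshold. By
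Observation~\ref{obs:welfare}(i) and (ii), many agents in each cluster have room for
another step. From now on, $i\in A$ and $j\in C$ denote such agents. By maximality,
\begin{equation}\label{eq:blocked}
y_i<r-2\delta\qquad\text{and}\qquad y_j<r .
\end{equation}
In particular, none of these steps is idle. Note also that if an upward jump of $j$
lands to the left of $x_j$, then it lands below $x_j-b_j\le-\eta/2$, and so to the
left of every agent.

\smallskip\noindent{\sc Case 1}: $y\ge\tfrac34$.
By Lemma~\ref{lem:common}, many agents $i$ jump to a common point $y'<r$. Each of
them has $d_i(y)+d_i(y')\le2b_i$. Hence $y-y'\le2\beta_1$ and $b_i\ge\tfrac38$.
Choose $j$ not near $(y+y')/2$, and apply Lemma~\ref{lem:cross} to these agents,
with $j$ in the role of $k$.

Since $y'<x_j<y$, alternative (a) gives $2b_j\approx y-y'\le2\beta_1$. This
contradicts $b_j\ge\beta_2$.

In alternative (b), some $i$ jumps downward from $y_j$ to $z=y_{ij}$. So
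$d_i(y_j)>b_i-\sigma>\tfrac13$ and $d_i(z)<b_i$. Whether $j$ flips or jumps, we have
$y_j\le\tfrac14+2\eps$, and therefore $y_j<x_i$. Since $y>x_i$, each pair in (b) has
exactly one point to the left of $x_i$. Thus $y'<x_i<z<\half+4\eta$, which gives
$d_j(z)<x_j-x_i<d_j(y')$. But an upward move of $j$ takes $y'$ to $z$, contrary to
Lemma~\ref{lem:one}.

\smallskip\noindent{\sc Case 2}: $y<\tfrac34$.
By Lemma~\ref{lem:common}, many agents $j$ jump to a common point $u<-\eta/2$. An
agent $i$ with $b_i\ge d_i(y)+3\eps$ has a safe step, so there is at most one such
agent. Choose $i$ with $b_i<d_i(y)+3\eps$ who is not near $(u+y)/2$. Apply
Lemma~\ref{lem:cross} to the agents who jump to $u$, with $i$ in the role of $k$.

Alternative (a) gives $2b_i\approx y-u$. Take any $j$ who jumps to $u$. If
$y\ge x_j$, then $2b_j\approx y-u\approx2b_i$, which is false. If $y<x_j$, then
\[
b_j\approx b_i+x_j-y<x_j-x_i+3\eps\le\half+5\eps,
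\]
which is also false.

In alternative (b), some $j$ jumps upward from $y_i$ to $z=y_{ij}$. A downward move
of $i$ takes $u$ to $z$, so $d_i(z)\le d_i(u)$. By Lemma~\ref{lem:one},
\begin{equation}\label{eq:sums}
d_j(y)+d_j(u)\ \text{ and }\ d_j(y_i)+d_j(z)\ \text{ both lie in }\
[2b_j,2b_j+2\delta].
\end{equation}
Both $u$ and $y_i$ are to the left of $x_j$, so $y$ and $z$ are on the same side of
$x_j$.

Suppose they are on the right. Then $z\le2x_i-u$, and~\eqref{eq:sums} gives
$y_i\le z-(y-u)+2\delta\le2x_i-y+2\delta$. Hence
$d_j(y_i)>2(x_j-x_i)-2\delta>1$. The move of $j$ is then toward $y_i$, and cannot be
a jump.

Suppose they are on the left, so that $z<y_i$ and $z<-\eta/2$. Let $t=y-y_i$.
By~\eqref{eq:blocked} we have $t>2\delta$, and by~\eqref{eq:sums} we have
$|z-u-t|\le2\delta$. So $u<z<x_i$. The move of $i$ from $u$ to $z$ is therefore a
jump, and
\begin{equation}\label{eq:bi}
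2b_i\approx2d_i(z)+t\approx2d_i(u)-t .
\end{equation}
There are three possibilities for the move of $i$ from $y$ to $y_i$.
\begin{itemize}
\item It is a flip. Then $t=2d_i(y)$ and $d_i(z)>d_i(y_i)=d_i(y)$.
By~\eqref{eq:bi}, $b_i\ge2d_i(y)-O(\sigma)>\tfrac34$, contrary to $b_i\le\beta_1$.
\item It is a jump with $y_i\le x_i$. Then $2b_i\approx t$, so $d_i(z)\approx0$,
contrary to $z<-\eta/2$.
\item It is a jump with $y_i>x_i$. Then $2b_i\approx2d_i(y)-t$, so
$d_i(u)\approx d_i(y)$, contrary to the choice of $i$. \qed
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:middle}
If every type is at least $\half+2\eta$, then the outcome is not middle.
\end{lemma}
\begin{proof}
Suppose that the outcome $y$ is middle. Let $T\subset[\half+\eta,1]$ be a finite set
that contains both endpoints and all the given types, and whose consecutive elements
are at most $\sigma=\gamma^2$ apart. A \emph{step} raises a type to the next element
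of $T$. Among the profiles in $T^n$ with outcome $y$, choose a profile $b$ whose
types, sorted in increasing order, are lexicographically largest. All its types are
at least $\half+2\eta$, and no step from $b$ is idle.

By Observation~\ref{obs:welfare}(iii) and its mirror image, many agents in each
cluster have type below 1. By Lemma~\ref{lem:common}, almost all such agents in $A$
jump to a common point $p$, and almost all such agents in $C$ jump to a common point
$q$. Call these two sets of agents $J_A$ and $J_C$. A jump ends at distance more than
$\half+2\eta$ from the mover, so
\[
p<-\half-2\eta\ \text{ or }\ p>\half+\eta,\qquad\text{and}\qquad
q>1+2\eta\ \text{ or }\ q<-\eta .
\]
By symmetry, we may assume that either $p<-\half-2\eta$, or else $p>\half+\eta$ and
$q<-\eta$.

We first show that $p\approx q$. Choose $i\in J_A$ near neither $(q+y)/2$ nor
$(q+p)/2$, and apply Lemma~\ref{lem:cross} to $J_C$ and $i$. If $p<-\half-2\eta$,
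then every step in $C$ is toward $p$, so (b) fails. In the other case, $y$ and $q$
are both to the left of $C$ while $p$ is to its right, so (b) fails again. By (a),
either $d_i(q)\approx d_i(y)$ or $d_i(q)\approx2b_i-d_i(y)\approx d_i(p)$. By the
choice of $i$, and since $q\not\approx y$, we get $q\approx p$. In particular,
$p<-\half-2\eta$.

Let $\phi=(y-p)/2$. Agents $i\in J_A$ have $b_i\approx\phi$, whereas agents
$j\in J_C$ have $b_j\approx\phi+x_j-y>\phi+\lambda$. So almost all types in $C$ are
at least $\phi+\lambda-O(\sigma)$. Choose $s\in T$ with $s\approx\phi+\lambda/2$.
By Lemma~\ref{lem:safe}, we can lower almost all of $C$ to $s$ and keep the outcome
$y$. Call this profile $b'$. By the same lemma, we can then lower almost all of
these agents to $\half+\eta$ and still keep $y$. Call this profile $b''$.

The step of $i\in J_A$ is not idle at $b'$. Indeed, the lowered types exceed $b_i$
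both before and after the lowering, so an idle step would produce a
lexicographically larger profile than $b$. By Lemma~\ref{lem:common}, a set $J$ of
almost all agents of $J_A$ jump from $b'$ to a common point $p'$. As
$d_i(p')\approx2b_i-d_i(y)\approx d_i(p)$ for many $i$, we have $p'\approx p$.

The step of $i\in J$ is not idle at $b''$ either. To see this, let $i$ take her
step, and then change the types in $C$ from $b'$ to $b''$ one at a time. Each mover
starts with type $s$ and cannot gain by her move. Her cost for an outcome $z$ is
within $\eps$ of $h(z)=\big||z-\half|-s\big|$. So the value of $h$ at the outcome
falls by at most $2n\eps$ in total. The outcome starts at $p'$, and it cannot end at
$y$, because
\[
h(p')-h(y)=1-p'-y-2s\approx2(\half-y)-\lambda>\lambda
\]
and $\lambda$ is much larger than $2n\eps$.

Applying Lemma~\ref{lem:common} as before, some $i\in J$ jumps from $b''$ to a point
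$p''\approx p$. The resulting profile has a left outcome. Almost all its types in
$C$ equal $\half+\eta$, and all its types in $A$ are at least $\half+2\eta$. This
contradicts Lemma~\ref{lem:order}. \qed
\end{proof}

\subsection{Following a Jump}

Let $\beta=\half+3\eta$ and $\sigma=\gamma^2$. In this subsection all types lie in
$[\beta-4\sigma,\beta+4\sigma]$, so all moves are small. A move is \emph{regular} if
it is idle, or if it is a jump whose two outcomes lie strictly on opposite sides of
the mover. A regular jump shifts the outcome by $2\beta+O(\sigma)$.

\begin{lemma}\label{lem:regular}
Among moves made from one profile by distinct agents of one cluster, at most two are
not regular.
\end{lemma}
\begin{proof}
Write $\equiv$ for equality modulo $2\beta$, up to $O(\sigma)$. A regular move of
$k$ takes $z$ to a point $\equiv z$, and any other move of $k$ takes $z$ to a point
$\equiv2x_k-z$. So if the moves of $j$ and $k$ from outcome $y$ are both irregular,
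then~\eqref{eq:square} holds in the sense of $\equiv$. Since
$\gamma\le|x_j-x_k|\le\eps$, this forces $2x_j\equiv2y$ or $2x_k\equiv2y$. At most
one agent of the cluster satisfies this congruence, and so at most one other agent
has an irregular move. \qed
\end{proof}

Give type $\beta+\sigma$ to all of $A$ and type $\beta$ to all of $C$. By
Lemmas~\ref{lem:order} and~\ref{lem:middle}, the outcome $w$ is right. We
\emph{freeze} the at most three agents who are near $w$, $w-\beta$ or $w-2\beta$.
They will never move. Lower the other agents of $A$ to $\beta-\sigma$ one at a time,
always choosing a regular move. By Lemma~\ref{lem:regular}, this can continue until
almost all have moved. By Lemma~\ref{lem:order}, the outcome cannot remain $w$
throughout. So some agent of $A$ makes a regular jump from $w$ to a point $u$, which
is a left outcome. By Lemma~\ref{lem:one},
\[
\tau:=(w-u)/2\in[\beta-\sigma,\beta+\sigma].
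\]
Let $\mu=(u+w)/2$. Every unfrozen agent is at least $\gamma/3$ away from each of
$u$, $\mu$ and $w$.

An \emph{edge} is a pair of profiles, with outcomes exactly $u$ and $w$, that differ
only in the type of one unfrozen agent, the \emph{pivot}. We have just found an
edge.

\begin{lemma}\label{lem:edge}
Given an edge, let an unfrozen agent $k$ other than the pivot make a move that is
regular at both its profiles. Then either both outcomes are unchanged, or exactly
one changes and becomes equal to the other. In the latter case, the move that
changed the outcome forms an edge with pivot $k$, and $\tau$ lies between the old and
new types of $k$.
\end{lemma}
\begin{proof}
Let $i$ be the pivot. Since $x_i\ne\mu$, her move is a jump. So
$d_i(u)+d_i(w)\approx w-u$, and hence $u<x_i<w$. Let $u'$ and $w'$ be the outcomes
after $k$ moves. They are still connected by a small move of $i$.

Suppose that $x_k>w$. A regular jump from $u$ would end at a point $\approx w$, which
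is short of $x_k$. So $u'=u$. A regular jump from $w$ would give
$w'\approx w+2\beta$ and $\cost_i(w')\ge\beta+\gamma/4$, whereas
$\cost_i(u)\le\beta+O(\sigma)$. So $w'=w$ by Observation~\ref{obs:small}. The case
$x_k<u$ is symmetric.

Now suppose that $u<x_k<w$. Then $u'=u$ or $u'\approx w$, and likewise $w'=w$ or
$w'\approx u$. If both outcomes changed, the order of the pivot's two distances
would be reversed, contrary to Lemma~\ref{lem:one}. If only one changes, say
$u'\approx w=w'$, consider the move of $i$ between $u'$ and $w$. It is not a flip,
as $x_i\not\approx w$. It is not a jump, as $d_i(w)\not\approx\beta$. Hence $u'=w$.
The claim about $\tau$ follows from Lemma~\ref{lem:one}, since
$d_k(u)+d_k(w)=2\tau$. \qed
\end{proof}

We can now complete the argument.

\begin{proof}[of Theorem~\ref{thm:det}]
An edge has both a left and a right outcome. Lemma~\ref{lem:order} therefore implies
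the following.
\begin{itemize}
\item[$(*)$] There is no edge such that, in both its profiles, almost all agents of
one cluster have a type that is strictly below every type in the other cluster. The
same holds with ``above'' in place of ``below''.
\end{itemize}
We will construct such an edge. Whenever at least five unfrozen non-pivot agents of a
cluster remain to be moved, Lemma~\ref{lem:regular} provides one whose move is
regular at both profiles of the current edge. We make only such moves, so
Lemma~\ref{lem:edge} always applies.

Let $X$ be a cluster that lies entirely on one side of $\mu$, and let $Y$ be the
other cluster. Call an edge \emph{standard} if its types in $X$ are within $3\sigma$
of $\beta$ and its types in $Y$ are within $2\sigma$ of $\beta$. The edge found above
is standard.

\smallskip\noindent{\sc Passing the pivot to $X$.}
Take a standard edge with its pivot in $Y$, and let $P$ be either of its profiles. We
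claim that there is a standard edge with its pivot in $X$ whose types in $Y$ are
those of $P$. Let $v$ be the outcome of $P$, and let $\bar v$ be the other outcome.
If the agents of $X$ are farther from $\bar v$ than from $v$, raise them one at a
time to $\beta+3\sigma$. Otherwise they are all closer to $\bar v$, and we lower them
one at a time to $\beta-3\sigma$. By Lemma~\ref{lem:one}, no such move changes
$\bar v$ to $v$. By $(*)$, some move must change an outcome before we run out of
moves. The first such move changes $v$ to $\bar v$, and it forms the edge we want.

\smallskip\noindent{\sc Lowering $Y$.}
By the claim, standard edges with their pivot in $X$ exist. Choose one in which as
many agents of $Y$ as possible have type $\beta-2\sigma$. Suppose that at least five
unfrozen agents of $Y$ have other types, and move one of them, $k$, to
$\beta-2\sigma$. If both outcomes are unchanged, we contradict maximality. Otherwise
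we obtain a standard edge with pivot $k$. Applying the claim to the profile in which
$k$ has type $\beta-2\sigma$ again contradicts maximality.

So almost all of $Y$ has type $\beta-2\sigma$. Move almost all of these agents to
$\beta-4\sigma$, one at a time. Since $\tau\ge\beta-\sigma$, Lemma~\ref{lem:edge}
shows that neither outcome ever changes. The final edge contradicts $(*)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}\label{sec:rand}

Let $n=5m$. Group 1 consists of $3m$ agents at $0$, with type 1. Groups 2 and 3
consist of $m$ agents each, at $-1$ and $1$ respectively. For a point $y$, let $e$,
$\ell$ and $r$ be its distances from $0$, $-1$ and $1$, and put $g=|\ell-\half|$ and
$g'=|r-\half|$. Since $\ell+r\ge2$, one of $\ell$ and $r$ is at least 1, and so
\begin{equation}\label{eq:gg}
g+g'\le\ell+r .
\end{equation}
Let $f$ be truthful-in-expectation, with finite error.

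In instance $\inst_1$, Groups 2 and 3 have type 0. Then $\OPT(\inst_1)=2m$, attained
at $\pm1$. If $e\le1$, then $\ell+r=2$. If $e>1$, then $\ell+r=2+2(e-1)$, and the
social cost exceeds the optimum by $5m(e-1)$. By~\eqref{eq:gg},
$\E_{f(\inst_1)}[g+g']\le2+2\error_f/(5m)$. By symmetry, we may assume that
$\E_{f(\inst_1)}[g]\le1+\error_f/(5m)$.

Instance $\inst_2$ is the same, except that Group 2 has type $\half$. Its members
now have cost $g$, and they can jointly misreport to produce $\inst_1$. By
Lemma~\ref{lem:group},
\begin{equation}\label{eq:ic}
\E_{f(\inst_2)}[g]\le1+\error_f/(5m).
\end{equation}

\begin{observation}\label{obs:rand}
For all $y$, $\ \SC(y,\inst_2)-\OPT(\inst_2)\ge m(\tfrac32-g)$.
\end{observation}
\begin{proof}
We have $\SC(y,\inst_2)=m(3|e-1|+g+r)$, which equals $3m/2$ at $y=1$. So it suffices
to show that $3|e-1|+2g+r\ge3$. On $[-1,-\half]$, $[-\half,0]$ and $[0,1]$, the left
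side equals $3$, $5+4y$ and $5-2y$, respectively. For $y\ge1$ we have $2g\ge3$. For
$y=-1-t$ with $t\ge0$, the left side is at least $3t+(1-2t)+(2+t)\ge3$. \qed
\end{proof}

Taking expectations and using~\eqref{eq:ic} gives $\error_f\ge m/2-\error_f/5$.
Therefore $\error_f\ge5m/12=n/12$. \qed

\section{The Midrange Algorithm}\label{sec:midrange}

The Midrange algorithm places the facility at the leftmost minimizer of
\[
S(y)=\sum_k\big|\,|y-x_k|-B/2\,\big| .
\]
It is strategy-proof because it does not use the reports. The function $S$ is
piecewise linear, with breakpoints at $x_k$ and $x_k\pm B/2$. So sorting and one
sweep find the location in $O(n\log n)$ time.

\begin{theorem}\label{thm:midrange}
On every instance $\inst$ in 1D, the social cost of the Midrange algorithm is at most
$\OPT(\inst)+nB/2$.
\end{theorem}
\begin{proof}
Let $y$ be the chosen location and $z$ an optimal one. Each cost is 1-Lipschitz, so
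the bound holds if $|y-z|\le\half$. Otherwise, let $z'$ be the point between $y$ and
$z$ at distance $\half$ from $z$. Consider an agent of type $b$ whose distances from
$y$, $z$ and $z'$ are $p$, $q$ and $q'$. We claim that
\begin{equation}\label{eq:mid}
|p-b|-|q-b|\le\half+|p-\half|-|q'-\half| .
\end{equation}

\noindent{\sc Case 1}: $q'\le\half$.
The triangle inequality gives $|q-\half|\le q'$. So the left side is at most
$|p-q|\le|p-\half|+q'$, which is the right side.

\smallskip\noindent{\sc Case 2}: $q'>\half$, and the agent is on the same side of
$z'$ as $z$.
Then $q=q'-\half$ and $p\ge q'$. The left side is at most $p-q=\half+p-q'$, which is
the right side.

\smallskip\noindent{\sc Case 3}: $q'>\half$, and the agent is on the other side of
$z'$.
Then $q=q'+\half>b$. Since $|b-\half|+b\le\tfrac32$, the left side is
\[
|p-b|+b-q\le|p-\half|+\tfrac32-q=|p-\half|+1-q',
\]
and the last expression is the right side.

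\smallskip
Summing~\eqref{eq:mid} over the agents gives
$\SC(y,\inst)-\OPT(\inst)\le n/2+S(y)-S(z')\le n/2$. \qed
\end{proof}

\begin{corollary}
For one facility in 1D, the infimum of the error over all deterministic
strategy-proof mechanisms lies in $[nB/2-cB,\ nB/2]$.
\end{corollary}

\section{Conclusion}

For one facility on a line, the best deterministic strategy-proof error is $nB/2$ up
to an additive $O(B)$, and the public locations suffice to achieve it. Reports can
still help on particular instances, as the Median-Plus mechanism of~\cite{CJ} shows.

Two gaps remain. For randomized mechanisms on a line, our bounds are $nB/12$ and
$nB/2$, so we have not decided whether randomization improves the leading constant.
In the plane, the leading constant is open for both kinds of mechanism.

\appendix

\section{Lower Bounds in the Plane}

\begin{theorem}\label{thm:2d}
Let $n$ be a multiple of 3. Every truthful-in-expectation mechanism for one facility
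in 2D has error at least $nB/21$ with $L_1$ distances, and at least $nB/27$ with
$L_2$ distances.
\end{theorem}
\begin{proof}
We use the instances and notation of Section~\ref{sec:rand}, with the groups placed
at $(0,0)$, $(-1,0)$ and $(1,0)$, and with $m=n/3$ agents in each group. In
$\inst_1$, the social cost exceeds the optimum by at least $m(\ell+r-2)$.
By~\eqref{eq:gg}, symmetry and Lemma~\ref{lem:group}, we may assume that
$\E_{f(\inst_2)}[g]\le1+\error_f/(2m)$.

Let $v=\tfrac32-g$ and $s=g+r-\tfrac32$. Then $v\le\tfrac32$, and
$s\ge\ell+r-2\ge0$. In $\inst_2$, the social cost exceeds the optimum by at least
$m(|e-1|+s)$. We claim that
\begin{equation}\label{eq:2d}
v\le\kappa\,(|e-1|+s),\qquad\text{where $\kappa=3$ for $L_1$ and $\kappa=4$ for
$L_2$.}
\end{equation}

With $L_1$ distances, $\max(\ell,r)=e+1$. If $\ell=e+1$, then $v=1-e\le|e-1|$. If
$r=e+1$, then $|e-1|+s\ge g+\half\ge v/3$.

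With $L_2$ distances, we may assume that $v\ge0$ and $s\le1$, as
otherwise~\eqref{eq:2d} is clear. The parallelogram law gives
$\ell^2+r^2=2e^2+2\ge4-4|e-1|$. Substituting $\ell\le2-v$ and $r=v+s$ yields
\[
v\le2v(2-v)\le2vs+s^2+4|e-1|\le4(|e-1|+s).
\]

Taking expectations in~\eqref{eq:2d} gives
$\half-\error_f/(2m)\le\kappa\,\error_f/m$. Hence
$\error_f\ge m/(2\kappa+1)$, which is $n/21$ for $L_1$ and $n/27$ for $L_2$. \qed
\end{proof}

\section{Higher Dimensions and Several Facilities}

In this section an outcome $y$ is a $k$-tuple of points, with repetitions allowed,
and $d_i(y)$ is the distance from agent $i$ to the nearest of them.

\begin{theorem}\label{thm:general}
For every $k\ge1$ and every finite-dimensional normed space, there is a deterministic
$k$-facility mechanism with error at most $nB$, and a randomized one with error at
most $nB/2$. Both use only the locations, and so both are truthful.
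\end{theorem}
\begin{proof}
Fix the locations. The optimal cost is bounded independently of the types, and an
unused facility can be moved onto a used one. So there is a compact set $Z$ of
outcomes that contains an optimal outcome for every profile.

Let $a_i(y)=\min(d_i(y),1)$ and $e_i(y)=d_i(y)-a_i(y)$. Since $b_i\le1$, we have
$\cost_i(y)=|a_i(y)-b_i|+e_i(y)$. Therefore, whatever the types are,
\[
\SC(y,\inst)-\SC(z,\inst)\le
M(y,z):=\sum_i\big(|a_i(y)-a_i(z)|+e_i(y)-e_i(z)\big).
\]
If $y$ minimizes $\sum_ie_i$ over $Z$, then $M(y,z)\le n$ for all $z\in Z$. This
proves the deterministic bound.

For the randomized bound we use the minimax theorem for a continuous payoff on
compact metric strategy spaces~\cite{Glicksberg}. It states that
\[
\min_\pi\max_{z\in Z}\ \E_{y\sim\pi}M(y,z)=\max_\nu\min_{y\in Z}\ \E_{z\sim\nu}M(y,z),
\]
where $\pi$ and $\nu$ range over distributions on $Z$. As in the existence proof for
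maximal lotteries~\cite{Fishburn}, we answer $\nu$ by drawing $y$ independently from
$\nu$ itself. The terms $e_i$ then cancel in expectation. If $F_i$ is the
distribution function of $a_i$ under $\nu$, then
\[
\E\,|a_i(y)-a_i(z)|=\int_0^1 2F_i(t)\big(1-F_i(t)\big)\,dt\le\half .
\]
So the value of the game is at most $n/2$, and the mechanism draws its outcome from
an optimal $\pi$. \qed
\end{proof}

\end{document}
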